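# Cooling by Forgetting: The Optimal Memory for SGD with a Constant Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-gradient methods move along a weighted average of past stochastic gradients. With a constant stepsize, the guarantees for instantaneous, exponential and polynomial forgetting all stop at a noise ball. We ask how small this ball can be made by choosing the memory alone. If the number of iterations $N$ is known, the ball can be removed. We give a memory whose length first grows slowly and then shrinks quickly. Its last iterate has vanishing expected error on every smooth convex function with a bounded set of minimizers. On strongly convex functions with Lipschitz Hessian the error is $\mathcal O(N^{-1/4})$, and we prove that no memory function does better, even on one-dimensional quadratics. If the constant stepsize is also tuned to $N$, the optimal error is $\Theta(\log^{3/4}N/N)$. Finally, every memory function chosen without knowledge of $N$ keeps a ball at least of the order of that of SGD.

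## 1 INTRODUCTION

We consider the problem

$$f^*=\min_{x\in\mathbb R^d}f(x),\tag{P}$$

given unbiased stochastic gradients $\mathcal G_k=\nabla f(x_k)+\xi_k$ with noise level $\sigma$. Orvieto, Kohler and Lucchi (2019) describe momentum through a *memory function*. In discrete time this is a sequence $0=\mathfrak m_0<\mathfrak m_1<\cdots$, and the method is

$$x_{k+1}=x_k-\eta\sum_{j=0}^{k}\frac{\mathfrak m_{j+1}-\mathfrak m_j}{\mathfrak m_{k+1}}\,\mathcal G_j .\tag{MemSGD}$$

The weights sum to one, so the stepsize $\eta$ has the same meaning for every memory. With $v_k=x_k-x_{k-1}$, $v_0=0$ and $\rho_k=1-\mathfrak m_k/\mathfrak m_{k+1}$, the method reads

$$v_{k+1}=(1-\rho_k)v_k-\eta\rho_k\mathcal G_k.\tag{1}$$

We call $1/\rho_k$ the *memory length*. A *schedule* is any deterministic sequence $\rho_k\in(0,1]$ with $\rho_0=1$. Schedules include all memory functions and also allow plain SGD steps, for which $\rho_k=1$.

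Orvieto et al. prove convergence up to an error of order $\eta\sigma^2$, which is called the noise ball. Their ball for exponential forgetting equals that of SGD, and their ball for polynomial forgetting is somewhat larger. This suggests that memory cannot reduce the noise in the iterates. However, these are only a few of the possible memories, and we ask: "*For a fixed stepsize, what is the smallest error that any memory function can reach in $N$ steps?*"

We make the following contributions.

1. We observe that the noise level depends on how fast the memory length changes, and derive a *triangular* memory from this observation (Sec. 3).
2. We prove that triangular memory removes the ball, without stepsize decay, iterate averaging or growing batches (Sec. 4).
3. We prove a matching lower bound for all schedules. On $\mu$-strongly convex functions with Lipschitz Hessian, the answer to our question is of order $\eta\sigma^2(\eta\mu N)^{-1/4}$ (Sec. 5.1).
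4. We find the optimal rate when $\eta$ is tuned as well, and show that the ball cannot be removed without knowing the horizon (Secs. 5.1 and 5.2).

All proofs are in the appendix. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 RELATED WORK

| Memory | Function | Last-iterate error | Reference |
|---|---|---|---|
| Exponential | Quadratic | tends to $\Theta(\eta\sigma^2)$ | Gitman et al. (2019) |
| Polynomial | Convex | $\mathcal O(1/N+\eta\sigma^2)$ | Orvieto et al. (2019) |
| Triangular | Convex, bounded minimizers | $\mathcal O(N^{-1/10})$ | Thm. 4.2 |
| Triangular | Strongly convex | $\mathcal O(N^{-1/5})$ | Thm. 4.1 |
| Optimal | Strongly convex, Lipschitz Hessian | $\Theta(N^{-1/4})$ | Thm. 5.2(a) |
| Optimal, $\eta$ tuned to $N$ | Strongly convex, Lipschitz Hessian | $\Theta(\log^{3/4}N/N)$ | Thm. 5.2(b) |

*Table 1: MemSGD with a constant stepsize on smooth functions.*

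**Normalized momentum under noise.** For small stepsizes, constant momentum has the same stationary error as SGD to leading order (Yuan et al., 2016; Gitman et al., 2019). The exact convergence theorems of Gadat et al. (2018) and Gitman et al. (2019) allow varying momentum, but require vanishing stepsizes. Wang et al. (2024) approximate scheduled momentum by SGD, with a stepsize equal to the total future weight of each gradient. Their theorem covers $\mathcal O(1/\eta)$ steps and memory lengths much smaller than $1/\eta$, whereas our memory length grows to the order of $N$.

**Decreasing momentum.** Reducing momentum late in training is an established heuristic (Sutskever et al., 2013). The Demon rule of Chen et al. (2019) shrinks the memory length linearly, as our schedule does. Its weights are not normalized, so it also shrinks the effective stepsize. Everett and Qiu (2026) use a growing memory and shorten it during the final stepsize decay, to discard stale gradients. Graldi et al. (2026) study a cooling effect of the two-timescale memory in AdEMAMix. We keep one normalized memory and a fixed stepsize. To our knowledge, the optimal rate in this class was not known.

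**Tools.** Our upper bound starts from the Lyapunov function of Orvieto et al. (2019), which builds on Ghadimi et al. (2015). It then uses a mechanical energy with a cross term, as in Cabot et al. (2009) and Aujol et al. (2019). Friction that blows up at the final time also appears in the deterministic ODE of Suh et al. (2022). Our lower bound reads the memory as the mass distribution of a string, in the sense of Stieltjes and Krein. We bound its Green function for most curvatures, an idea familiar from localization theory (Aizenman and Molchanov, 1993).

## 3 COOLING THE MEMORY GRADIENT SDE

This section is heuristic and serves only to design the schedule.

### 3.1 MEMORY LENGTH AND NOISE LEVEL

Let $t=\eta k$ and $\tau=\mathfrak m/\dot{\mathfrak m}$. The continuous-time model of Orvieto et al. is

$$dX=V\,dt,\qquad \tau\,dV=-\big(V+\nabla f(X)\big)dt-\varsigma\,dB,\tag{MG-SDE}$$

with $\operatorname{Tr}(\varsigma\varsigma^T)=\eta\sigma^2$. For the kinetic energy $K=\tau\|V\|^2/2$, Itô's formula gives

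$$\frac{d}{dt}\mathbb E[f(X)+K]=\frac1\tau\Big(\frac{\eta\sigma^2}{2}-(2-\dot\tau)\,\mathbb EK\Big).$$

Noise and friction balance at $\mathbb EK=\eta\sigma^2/(4-2\dot\tau)$. This level depends on $\dot\tau$, but not on $\tau$. Exponential forgetting has $\dot\tau\approx0$, and polynomial forgetting has $\dot\tau>0$. A shrinking memory with $\dot\tau=-1/q$ lowers the level below $q\eta\sigma^2/2$.

Shrinking too fast leaves no time to reach this level. On a quadratic of curvature $\mu$, the initial energy decreases like $\sqrt\tau$ while the system oscillates. Oscillation stops when the remaining time $q\tau$ is about one period $\sqrt{\tau/\mu}$. If we start from $\tau\approx\eta N$, a fraction $(q^2\eta\mu N)^{-1/2}$ of the energy survives. Balancing this fraction against $q$ suggests $q=(\eta\mu N)^{-1/4}$.

### 3.2 TRIANGULAR MEMORY

We first build a long memory using MemSGD-2, the linear forgetting method of Orvieto et al., and then shrink it.

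**Definition.** For an integer $T$ and $q\in(0,1)$, the **triangular memory** is

$$\frac1{\rho_k}=\min\Big\{\frac{k+2}{2},\ \frac{T-k}{q}\Big\},\qquad 0\le k<T.\tag{TRI}$$

A gradient computed while the memory shrinks receives total weight at most $q\eta$ in $x_T$. This resembles stepsize decay. However, the total weights of all gradients always add up to $\eta T$, so any weight removed from late gradients goes to earlier ones.

## 4 ANALYSIS OF TRIANGULAR MEMORY

We use the following assumptions, where $\mathbb E_k$ denotes expectation given the history before $\xi_k$ is drawn.

**(H0)** $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^4\le\sigma^4$.

**(H1)** $f$ is convex and $L$-smooth, with a minimizer $x^*$, and $\mathbb E\|x_0-x^*\|^4\le R^4$.

**(H2)** $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**(H3)** $\nabla^2f$ is $M$-Lipschitz.

Throughout, we set $\Delta=\eta\sigma^2+R^2/(\eta T)$. This is the order of the known guarantee for MemSGD-2.

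**Theorem 4.1.** *Assume **(H0)**–**(H2)**. Run (TRI) with $\eta\le1/(2L)$ and $q^2\eta\mu T\ge20$, and let $n_0=\lceil4/(\eta\mu q)\rceil$. Then*

$$\mathbb E f(x_{T-n_0})-f^*\le C\,\Gamma\Big(\underbrace{\frac{\Delta}{(q^2\eta\mu T)^{\theta}}}_{\text{surviving energy}}+\underbrace{q\,\eta\sigma^2}_{\text{reduced ball}}\Big)$$

*holds with $\theta=1/3$ and $\Gamma=1$. Under **(H3)** it also holds with*

$$\theta=1/2,\qquad \Gamma=1+\kappa M\mu^{-3/2}\sqrt\Delta .$$

*Both bounds hold for $x_T$ if the term $q\eta\sigma^2$ is multiplied by $\log(e\kappa)$.*

Thus $q=T^{-1/5}$ gives error $\mathcal O(T^{-1/5})$ at $x_T$. Under **(H3)**, $q=T^{-1/4}$ gives error $\mathcal O(T^{-1/4})$. These schedules depend only on $T$. The second one also works without strong convexity.

**Theorem 4.2.** *Assume **(H0)** and **(H1)**, and suppose the set of minimizers is bounded. Run (TRI) with a fixed $\eta\le1/(2L)$ and $q=T^{-1/4}$. Then*

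$$\mathbb Ef(x_T)-f^*=\mathcal O(T^{-1/10}),$$

*with a constant depending on $f,R,\eta$ and $\sigma$.*

## 5 THE LIMITS OF MEMORY

Our lower bounds use $f_\lambda(x)=\lambda x^2/2$ on $\mathbb R$, with independent noise $\xi_k$ uniform on $\{\pm\sigma\}$. This is the finite-sum problem with the two components $\lambda x^2/2\pm\sigma x$.

### 5.1 KNOWN HORIZON

An irregular schedule could exploit a resonance with a particular curvature, which the heuristic of Sec. 3 ignores. The next result shows that no schedule can beat the exponent $1/4$ on most curvatures at once.

**Theorem 5.1.** *Let $\eta,\mu>0$ and $2\eta\mu N\ge1$. For every schedule there is a set of $\lambda\in[\mu,2\mu]$, of Lebesgue measure at least $\mu/2$, on which*

$$\mathbb Ef_\lambda(x_N)\ge \frac{c\,\eta\sigma^2}{(\eta\mu N)^{1/4}}\qquad\text{for every }x_0 .$$

Fix $L\ge2\mu>0$, $M\ge0$ and $R,\sigma>0$. Define the optimal error

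$$\mathcal R_N(\eta)=\inf_{\text{schedules}}\ \sup\ \big(\mathbb Ef(x_N)-f^*\big),$$

where the supremum is over all problems satisfying **(H0)**–**(H3)**, in any dimension. Our main result follows.

**Theorem 5.2.**

*(a) If $\eta\le1/(2L)$ and $N\ge\max\{400/(\eta\mu),\,R^2/(\eta\sigma)^2\}$, then*

$$\frac{c\,\eta\sigma^2}{(\eta\mu N)^{1/4}}\ \le\ \mathcal R_N(\eta)\ \le\ \Big(1+\frac{\kappa M\sigma\sqrt\eta}{\mu^{3/2}}\Big)\frac{C\,\eta\sigma^2}{(\eta\mu N)^{1/4}}.$$

*(b) For all sufficiently large $N$,*

$$c\,\frac{\sigma^2\log^{3/4}N}{\mu N}\ \le\ \inf_{\eta>0}\mathcal R_N(\eta)\ \le\ C\,\frac{\sigma^2\log^{3/4}N}{\mu N}.$$

The bounds in (a) always match in $N$. For quadratics, or for small $\eta$, they match in all parameters. Part (b) improves on the familiar rate $\sigma^2\log N/(\mu N)$ of SGD with its best constant stepsize. It stays above the rate $\sigma^2/(\mu N)$ that stepsize decay or iterate averaging can reach, so memory replaces these tools only in part.

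Taking $\mu=1/(2\eta N)$ in Thm. 5.1 gives an error of at least $c\eta\sigma^2$, even from $x_0=x^*$. Hence the constant in Thm. 4.2 must depend on $f$. For guarantees that hold uniformly over smooth convex functions, the ball of Orvieto et al. has optimal order among all memories.

### 5.2 UNKNOWN HORIZON

**Theorem 5.3.** *Let $0<2\eta\mu\le1$. For every memory function $(\mathfrak m_k)_{k\ge0}$ there is a set of $\lambda\in[\mu,2\mu]$, of measure at least $\mu/2$, on which*

$$\limsup_{N\to\infty}\mathbb Ef_\lambda(x_N)\ge c\,\eta\sigma^2\qquad\text{for every }x_0.$$

## 6 CONCLUSION

At a fixed stepsize, a memory function can remove the noise ball at a time chosen in advance, at the optimal rate $N^{-1/4}$. It cannot do so at all large times. We did not determine the optimal exponent without **(H3)**, where our results place it between $1/5$ and $1/4$. We also do not claim that the exponent $1/10$ is sharp. Whether triangular memory is useful on neural networks remains to be tested.

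# Appendix

## A Proofs of convergence rates for triangular memory

In this appendix we assume **(H0)**, **(H1)**, $\eta\le1/(2L)$ and $qT\ge12$. We normalize $x^*=0$ and $f^*=0$. We write $g_k=\nabla f(x_k)$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

Let $n=T-k$ be the number of remaining steps, and put $n_1=\lfloor q(T+2)/(2+q)\rfloor$. Then $\rho_k=2/(k+2)$ for $n>n_1$, and $\rho_k=q/n$ for $1\le n\le n_1$. Moreover,

$$qT/4\le n_1\le T/2,\qquad n_1+1\le qT.\tag{2}$$

We index the kinetic energy, total energy and cross term by $n$:

$$K_n=\frac{(n+1)\|v_k\|^2}{2\eta q},\qquad H_n=f(x_k)+K_n,\qquad S_n=\frac{\langle x_k-v_k,v_k\rangle}{2\eta q}.$$

By the Cauchy–Schwarz inequality, for $n\ge1$,

$$|S_n|\le\|x_k\|\sqrt{\frac{K_n}{2\eta qn}}+\frac{K_n}{n}.\tag{3}$$

### A.1 Growing the memory

**Lemma A.1.** *Let $Y\ge0$ be $\mathcal F$-measurable. Suppose $0\le Y'\le AY+\zeta+e$, where $A\ge1/2$ and $b\ge0$ are constants, $\mathbb E[\zeta|\mathcal F]=0$ and $\mathbb E[\zeta^2|\mathcal F]\le bY$. Then*

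$$\|Y'\|_{L^2}\le A\|Y\|_{L^2}+b+\|e\|_{L^2}.$$

*Proof.* We have $\|AY+\zeta\|_{L^2}^2\le A^2\|Y\|_{L^2}^2+b\|Y\|_{L^2}\le(A\|Y\|_{L^2}+b)^2$. Now use the triangle inequality. ∎

**Lemma A.2.** $\|H_{n_1}\|_{L^2}\le C\Delta$.

*Proof.* Put $k_1=T-n_1$ and $u_k=x_k+kv_k$. For $k<k_1$, Eq. (1) gives $u_{k+1}=u_k-2\eta\mathcal G_k$. Define

$$U_k=2\eta kf(x_{k-1})+\tfrac12\|u_k\|^2,\qquad x_{-1}=x_0 .$$

Smoothness and convexity give $\langle g_k,x_k\rangle\ge f(x_k)+\|g_k\|^2/(2L)$ and $\langle g_k,v_k\rangle\ge f(x_k)-f(x_{k-1})$. Since $\eta\le1/(2L)$, expanding the square shows that

$$2\eta(k+1)f(x_k)+\tfrac12\|u_k-2\eta g_k\|^2\le U_k.\tag{4}$$

Therefore, for $k<k_1$,

$$U_{k+1}\le U_k-2\eta\langle u_k-2\eta g_k,\xi_k\rangle+2\eta^2\|\xi_k\|^2 .$$

By (4), Lemma A.1 applies with $b=8\eta^2\sigma^2$. For $k\le k_1$ it yields

$$\|U_k\|_{L^2}\le R^2/2+10\eta^2\sigma^2k\le10\eta T\Delta.$$

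Since $k_1\ge T/2$, Eq. (4) now gives $\|f(x_{k_1})\|_{L^2}\le C\Delta$.

Next, $x_k=\frac1{k+1}\sum_{j\le k}u_j$ and $kv_k=u_k-x_k$. The triangle inequality in $L^4$ therefore gives $k_1^2\,\big\|\|v_{k_1}\|^2\big\|_{L^2}\le C\eta T\Delta$. By (2), $K_{n_1}\le T\|v_{k_1}\|^2/(2\eta)$, so $\|K_{n_1}\|_{L^2}\le C\Delta$. ∎

### A.2 Shrinking the memory

For $\theta\in[1/3,1/2]$ define

$$\mathcal E_n=H_n+(1-\theta)S_n,\qquad \epsilon_\theta(x)=\Big(\theta f(x)-\frac{1-\theta}{2}\langle x,\nabla f(x)\rangle\Big)_+ .$$

**Lemma A.3 (Cooling inequality).** *Let $1\le n\le n_1$ and $k=T-n$. There is a random variable $\zeta$ with $\mathbb E_k\zeta=0$ and $\mathbb E_k\zeta^2\le4q\eta\sigma^2H_n/n$ such that*

$$H_{n-1}\le H_n-\frac{K_n}{n+1}+\zeta+\frac{q\eta}{n}\|\xi_k\|^2.\tag{5}$$

*Moreover, with $\zeta'=\zeta-(1-\theta)\langle x_k,\xi_k\rangle/(2n)$,*

$$\mathcal E_{n-1}\le\Big(1-\frac{\theta}{n+1}\Big)\mathcal E_n+\frac{|S_n|+\epsilon_\theta(x_k)}{n}+\zeta'+\frac{q\eta}{n}\|\xi_k\|^2.\tag{6}$$

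*Proof.* Write $\rho=q/n$ and $\bar v=(1-\rho)v_k-\eta\rho g_k$, so that $v_{k+1}=\bar v-\eta\rho\xi_k$. Consider

$$\Psi(u)=f(x_k)+\langle g_k,u\rangle+\frac{1+\rho}{2\eta\rho}\|u\|^2.$$

Smoothness gives $\Psi(u)\ge f(x_k+u)+\|u\|^2/(2\eta\rho)\ge0$. In particular, $H_{n-1}\le\Psi(v_{k+1})$. Substituting $g_k=((1-\rho)v_k-\bar v)/(\eta\rho)$, we get

$$\Psi(\bar v)=f(x_k)+\frac{1-\rho}{2\eta\rho}\big(2\langle v_k,\bar v\rangle-\|\bar v\|^2\big)\le f(x_k)+\frac{\|v_k\|^2}{2\eta\rho}=H_n-\frac{K_n}{n+1}.$$

Expanding $\Psi$ around $\bar v$ proves (5) with $\zeta=-\eta\rho\langle\nabla\Psi(\bar v),\xi_k\rangle$. The quadratic $\Psi$ is nonnegative and has curvature at most $2/(\eta\rho)$. Hence $\|\nabla\Psi(\bar v)\|^2\le4H_n/(\eta\rho)$, which gives the variance bound.

For the cross term, Eq. (1) gives the identity

$$S_{n-1}=(1-\rho)\Big(S_n+\frac{K_n}{n+1}\Big)-\frac{\langle x_k,g_k+\xi_k\rangle}{2n}.$$

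Adding $1-\theta$ times this identity to (5) yields

$$\mathcal E_{n-1}\le\mathcal E_n-\frac{\theta K_n}{n+1}-\frac{\theta f(x_k)-\epsilon_\theta(x_k)}{n}+\frac{(1-\theta)|S_n|}{n}+\zeta'+\frac{q\eta}{n}\|\xi_k\|^2 .$$

To obtain (6), use $f\ge0$, $H_n=\mathcal E_n-(1-\theta)S_n$ and $(1-\theta)(1+\theta)\le1$. ∎

### A.3 Proof of Theorem 4.1

The hypotheses imply $qT\ge40$ and $8\le n_0\le5/(\eta\mu q)$. By (2),

$$n_0/n_1\le20/(q^2\eta\mu T)\le1.\tag{7}$$

**Step 1: contraction.** Let $n_0\le n\le n_1$. Since $\|x_k\|^2\le2f(x_k)/\mu$, Eq. (3) gives

$$|S_n|\le\Big(\frac{1}{2\sqrt{\eta\mu qn}}+\frac1n\Big)H_n\le\frac12\sqrt{\frac{n_0}{n}}\,H_n.$$

Thus $H_n/2\le\mathcal E_n\le3H_n/2$. Also $\|x_k\|^2/(4n^2)\le q\eta H_n/(8n)$, so $\mathbb E_k\zeta'^2\le18q\eta\sigma^2\mathcal E_n/n$. For $n_0<n\le n_1$, Eq. (6) becomes

$$0\le\mathcal E_{n-1}\le A_n\mathcal E_n+\zeta'+\frac{q\eta\|\xi_k\|^2+\epsilon_\theta(x_k)}{n},\qquad A_n=1-\frac\theta{n+1}+\frac{\sqrt{n_0}}{n^{3/2}}.\tag{8}$$

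Since $\sum_{l>n_0}\sqrt{n_0}\,l^{-3/2}\le2$, we have

$$\prod_{l=n+1}^{n'}A_l\le e^2\Big(\frac{n+2}{n'+2}\Big)^\theta\qquad(n_0\le n\le n').\tag{9}$$

**Step 2: strong convexity.** We have $\langle x,\nabla f(x)\rangle\ge f(x)+\mu\|x\|^2/2\ge(1+1/\kappa)f(x)$. Hence $\epsilon_{\theta_0}=0$ for

$$\theta_0=\frac{\kappa+1}{3\kappa+1}\in(1/3,1/2].$$

Apply Lemma A.1 to (8) with $\theta=\theta_0$. Unroll the recursion using (9), Lemma A.2 and $\sum_{l>n}(n/l)^{\theta}/l\le3$. This gives

$$\|H_n\|_{L^2}\le C\big(\Delta(n/n_1)^{\theta_0}+q\eta\sigma^2\big)\qquad(n_0\le n\le n_1).\tag{10}$$

At $n=n_0$, Eqs. (7) and (10) prove the claim with exponent $1/3$.

**Step 3: Lipschitz Hessian.** For $\varphi(t)=f(tx)$ we have $\varphi(0)=\varphi'(0)=0$, so

$$|\langle x,\nabla f(x)\rangle-2f(x)|=\Big|\int_0^1(2t-1)\big(\varphi''(t)-\varphi''(\tfrac12)\big)dt\Big|\le\frac M6\|x\|^3 .$$

Consequently $\epsilon_{1/2}(x_k)\le M\mu^{-3/2}H_n^{3/2}$. Put $\delta=1/(3\kappa+1)$, so that $3\theta_0/2=1/2+\delta$. By (10),

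$$\mathbb E\,\epsilon_{1/2}(x_{T-n})\le CM\mu^{-3/2}\Big(\Delta^{3/2}(n/n_1)^{1/2+\delta}+(q\eta\sigma^2)^{3/2}\Big).$$

Now take expectations in (8) with $\theta=1/2$ and unroll:

$$\mathbb EH_{n_0}\le C\Delta\sqrt{\frac{n_0}{n_1}}+C\sum_{n=n_0+1}^{n_1}\sqrt{\frac{n_0}{n}}\ \frac{q\eta\sigma^2+\mathbb E\,\epsilon_{1/2}(x_{T-n})}{n}.$$

We have $\sum_{n\le n_1}(n/n_1)^\delta/n\le1/\delta\le4\kappa$ and $q\eta\sigma^2\le\Delta$. So the right side is at most $C\Gamma(\Delta\sqrt{n_0/n_1}+q\eta\sigma^2)$. With (7), this proves the claim with exponent $1/2$.

**Step 4: the last $n_0$ steps.** Let $n_2=\lfloor1/(2\eta Lq)\rfloor$ and $k_2=T-n_2$. Then $1\le n_2\le n_0\le20\kappa n_2$. Summing (5) gives

$$\mathbb EH_{n_2}\le\mathbb EH_{n_0}+q\eta\sigma^2\log(20\kappa).$$

For $k_2\le k\le T$, Eq. (1) writes $x_k-x_{k_2}$ as a linear combination of $v_{k_2}$ and $\mathcal G_{k_2},\dots,\mathcal G_{k-1}$ with deterministic coefficients. The coefficient of $v_{k_2}$ lies in $[0,n_2]$. That of $\mathcal G_j$ has absolute value at most $\eta\rho_j(T-j)=\eta q$.

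Let $D=\max_{k_2\le k\le T}\|x_k-x_{k_2}\|_{L^2}$. Smoothness and orthogonality of the noise terms give

$$D\le n_2\|v_{k_2}\|_{L^2}+\eta qn_2\big(\|g_{k_2}\|_{L^2}+LD\big)+\eta q\sigma\sqrt{n_2}.$$

Here $\eta qn_2L\le1/2$, $Ln_2^2\|v_{k_2}\|^2\le K_{n_2}$ and $\|g_{k_2}\|^2\le2Lf(x_{k_2})$. It follows that $LD^2\le C(\mathbb EH_{n_2}+q\eta\sigma^2)$. Finally, smoothness gives $\mathbb Ef(x_T)\le2\mathbb Ef(x_{k_2})+LD^2$. Inserting the bounds on $\mathbb EH_{n_0}$ from Steps 2 and 3 completes the proof. ∎

### A.4 Proof of Theorem 4.2

We may assume that $T$ is large. A convex function with a nonempty bounded set of minimizers satisfies $\|x\|\le B(1+f(x))$ for some $B$. By Lemmas A.1 and A.2 and Eq. (5),

$$\|H_n\|_{L^2}\le C\Delta+5q\eta\sigma^2\log(eT)=\mathcal O(1)\qquad(n\le n_1).$$

Hence $\|x_{T-n}\|_{L^2}=\mathcal O(1)$, and (3) gives $\mathbb E|S_n|=\mathcal O((qn)^{-1/2})$.

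Convexity gives $\epsilon_{1/3}=0$. Take expectations in (6) with $\theta=1/3$, unroll, and use $H_n\le\mathcal E_n+|S_n|$. We obtain

$$\mathbb EH_n=\mathcal O\big((n/n_1)^{1/3}+(qn)^{-1/2}+q\big).$$

Since $n_1\ge T^{3/4}/4$, the choice $n=\lceil T^{9/20}\rceil$ makes this $\mathcal O(T^{-1/10})$. By (5), the remaining steps add at most $q\eta\sigma^2\log(eT)$ to the expected energy. ∎

## B Proofs of the lower bounds

Put $\alpha=2\eta\mu$ and $z=\eta\lambda$, so that $z$ ranges over $I=[\alpha/2,\alpha]$. We say that a statement holds *on half of $I$* if it holds on a subset of measure at least $|I|/2$. We first consider memory functions, and treat $\rho_k=1$ by continuity afterwards.

### B.1 The memory as a string

Fix $N$ and reverse time. Set

$$\pi_j=\frac{\mathfrak m_{N-j}}{\mathfrak m_N}\quad(0\le j\le N),\qquad w_j=\pi_j-\pi_{j+1}\quad(0\le j<N).$$

Then $1=\pi_0>\dots>\pi_N=0$. Define polynomials in $z$ by $y_{-1}=0$, $a_0=1$ and

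$$y_j=y_{j-1}+a_j/\pi_j,\qquad a_{j+1}=a_j-zw_jy_j\qquad(0\le j<N).\tag{11}$$

For $k=N-1-j$, Eq. (1) reads $\pi_jv_{k+1}=\pi_{j+1}v_k-w_j(zx_k+\eta\xi_k)$. Therefore

$$a_jx_{k+1}+\pi_jy_{j-1}v_{k+1}=a_jx_k+\pi_jy_jv_{k+1}=a_{j+1}x_k+\pi_{j+1}y_jv_k-\eta w_jy_j\xi_k .$$

Telescoping gives $x_N=a_Nx_0-\eta\sum_{j<N}w_jy_j\xi_{N-1-j}$. Hence, for $z\in I$,

$$\mathbb Ef_\lambda(x_N)\ge\frac\mu2a_N(z)^2x_0^2+\frac{\eta\sigma^2}{4}\,\alpha Q(z),\qquad Q(z)=\sum_{j<N}w_j^2y_j(z)^2.\tag{12}$$

Let $s_j=y_j(0)=\sum_{l\le j}1/\pi_l$ and $P_i=\sum_{l<i}w_ls_l$. From $\pi_{l+1}s_{l+1}=\pi_ls_l-w_ls_l+1$ we get

$$P_i=i+1-\pi_is_i\quad(i<N),\qquad P_N=N.\tag{13}$$

Call an index $0\le i<N$ *recent* if $\alpha P_i\le1/2$. The recent indices are $0,\dots,J-1$ for some $1\le J\le N$. Since $a_i=1-z\sum_{l<i}w_ly_l$, induction shows that

$$1/2\le a_i(z)\le1,\qquad s_i/2\le y_i(z)\le s_i\qquad(i\text{ recent},\ z\in I).\tag{14}$$

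### B.2 A bound valid for most curvatures

We use the following identity (Boole, 1857; Loomis, 1946). For finitely many $c_l\ge0$ and $b_l\in\mathbb R$, and for $t>0$,

$$\Big|\Big\{\omega\in\mathbb R:\Big|\sum_l\frac{c_l}{\omega-b_l}\Big|>t\Big\}\Big|=\frac2t\sum_lc_l.\tag{15}$$

**Lemma B.1.** *Let $A\succ0$ and $W\succeq0$ be real symmetric matrices, and let $G(z)=(A-zW)^{-1}$. Fix indices $i,j$. Outside a subset of $I$ of measure at most $|I|/4$, the matrix $G(z)$ exists, $G_{jj}(z)\ne0$, and*

$$\frac{G_{ij}(z)^2}{G_{jj}(z)^2}\le C\,\frac{G_{ii}(-\alpha)}{G_{jj}(-\alpha)}.$$

*Proof.* Put $B=A+\alpha W$, $\Sigma=\alpha B^{-1/2}WB^{-1/2}$ and $\omega=\alpha/(z+\alpha)\in[1/2,2/3]$. The spectrum of $\Sigma$ lies in $[0,1]$. Except at finitely many points,

$$G(z)=\omega B^{-1/2}(\omega-\Sigma)^{-1}B^{-1/2}.$$

Let $u$ and $u'$ be the unit vectors in the directions $B^{-1/2}e_i$ and $B^{-1/2}e_j$. Then

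$$\frac{G_{ij}(z)}{G_{jj}(z)}=\sqrt{\frac{G_{ii}(-\alpha)}{G_{jj}(-\alpha)}}\ \frac{\psi}{\phi},\qquad\psi=u^T(\omega-\Sigma)^{-1}u',\quad\phi=u'^T(\omega-\Sigma)^{-1}u'.$$

The residues of $\psi$ have total absolute value at most one. Applying (15) to the positive and negative residues separately shows that $|\psi|\le t$ outside a set of $\omega$ of measure $4/t$.

In an orthonormal basis starting with $u'$, the Schur complement formula gives

$$1/\phi=\omega-\Sigma_{11}-b^T(\omega-\Sigma')^{-1}b,$$

where $\Sigma'$ is symmetric, $\|b\|\le1$ and $|\omega-\Sigma_{11}|\le1$. By (15), $|1/\phi|\le t+1$ outside a set of measure $2/t$.

Since $|dz/d\omega|\le4\alpha$, the exceptional values of $z$ have measure at most $24\alpha/t$. Take $t=192$. ∎

The next proposition contains the trade-off behind the exponent $1/4$. If $J$ is small, the newest gradients contribute much noise. If $J$ is large, the older gradients do.

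**Proposition B.2.** *Let $\alpha N\ge1$.*

*(a) For all $z\in I$, $\ Q(z)\ge1/(16\alpha^2J)$.*

*(b) Let $i$ be recent with $i+1\ge1/\alpha$. Let $i<D\le N$ satisfy $\pi_D\le\pi_i/2$. Then $Q(z)\ge c(i+1)/\sqrt{\alpha D}$ on half of $I$.*

*Proof.* (a) We have $\alpha P_J>1/2$. This holds by definition if $J<N$, and by (13) if $J=N$. By (14), $\sum_{l<J}w_ly_l\ge P_J/2\ge1/(4\alpha)$. Now apply the Cauchy–Schwarz inequality.

(b) Write $\hat a_j=a_j(-\alpha)$, $\hat y_j=y_j(-\alpha)$ and $h_j=\hat a_j/\hat y_j$. All of these are positive.

**Step 1: a lower bound on each $y_j$.** Fix $i\le j<N$. On vectors indexed by $0,\dots,j$, let $A\succ0$ be the matrix of the quadratic form $\sum_{l=0}^j\pi_l(u_l-u_{l-1})^2$, with $u_{-1}=0$. Let $W=\operatorname{diag}(w_0,\dots,w_{j-1},0)$.

Eq. (11) says that $(A-zW)y=a_je_j$. Hence $G_{lj}(z)=y_l/a_j$ wherever $G(z)$ exists. In particular, $G_{jj}(-\alpha)=1/h_j$. Also $A^{-1}e_i=(s_{\min\{l,i\}})_l$, so $G_{ii}(-\alpha)\le(A^{-1})_{ii}=s_i$. Lemma B.1 and (14) now give

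$$y_j(z)^2\ge c\,\frac{y_i(z)^2}{s_ih_j}\ge\frac c4\,\frac{s_i}{h_j}\tag{16}$$

outside a set $Z_j\subset I$ with $|Z_j|\le|I|/4$.

**Step 2: the $h_j$ are small on average.** By (13),

$$\pi_is_i\ge i+1-\frac1{2\alpha}\ge\frac{i+1}2\ge\frac1{2\alpha}.\tag{17}$$

The sequence $\hat a_l$ increases from $1$, so $s_l\le\hat y_l\le\hat a_ls_l$. It follows that $\hat a_i\le1+\alpha P_i\hat a_i$, and thus $\hat a_i\le2$. Therefore $h_i\le2/s_i\le4\alpha\pi_i$. Eq. (11) also gives $h_i\le\pi_i$ and

$$\frac1{h_{j+1}}=\frac1{h_j+\alpha w_j}+\frac1{\pi_{j+1}}.$$

Rearranging, and using $h_{j+1}\le h_j+\alpha w_j$, we find

$$h_j+\alpha w_j-h_{j+1}=\frac{(h_j+\alpha w_j)h_{j+1}}{\pi_{j+1}}\ge\frac{h_{j+1}^2}{\pi_i}\qquad(i\le j<N-1).$$

Summing over $j$ and adding $h_i^2\le\pi_ih_i$ gives

$$\sum_{j=i}^{N-1}h_j^2\le\pi_i(2h_i+\alpha\pi_i)\le9\alpha\pi_i^2.$$

Two applications of the Cauchy–Schwarz inequality then yield

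$$\Lambda:=\sum_{j=i}^{D-1}\frac{w_j^2}{h_j}\ge\frac{(\pi_i-\pi_D)^2}{\sum_{j=i}^{D-1}h_j}\ge\frac{\pi_i}{12\sqrt{\alpha D}}.\tag{18}$$

**Step 3: combining the exceptional sets.** The function $\sum_{j=i}^{D-1}(w_j^2/h_j)\mathbf 1_{Z_j}$ has average at most $\Lambda/4$ on $I$. By Markov's inequality, it is at most $\Lambda/2$ on half of $I$. There, (16) gives $Q\ge cs_i\Lambda$. The claim follows from (17) and (18). ∎

### B.3 Proof of Theorem 5.1

If $\alpha J\le(\alpha N)^{1/4}$, Prop. B.2(a) gives $\alpha Q\ge(\alpha N)^{-1/4}/16$ on $I$. Otherwise $J\ge1/\alpha$, and Prop. B.2(b) applies with $i=J-1$ and $D=N$. On half of $I$ it gives

$$\alpha Q\ge c\,\frac{\alpha J}{\sqrt{\alpha N}}\ge c(\alpha N)^{-1/4}.$$

By (12), this proves the theorem for memory functions.

A general schedule is a limit of schedules with $\rho_1,\dots,\rho_{N-1}<1$. The values of $z$ that are good for infinitely many of these schedules form a set of measure at least $|I|/2$. The variance of $x_N$ is continuous in the schedule, so the bound passes to the limit on this set. ∎

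### B.4 Proof of Theorem 5.3

It suffices to find infinitely many $N$ for which $\alpha Q\ge c$ on half of $I$. Indeed, the points lying in infinitely many of these sets then have measure at least $|I|/2$, and (12) applies to them.

Set $t_0=0$, $t_1=1$ and $t_{r+1}=\inf\{t:\mathfrak m_t\ge2\mathfrak m_{t_r}\}$ for $r\ge1$, stopping if this value is infinite. Call $[t_r,t_{r+1})$ a block, and let $\ell_r$ be its length.

**Case 1: all blocks are finite, and $\ell_r\le64/\alpha$ for all large $r$.** Take $i=\lceil193/\alpha\rceil$. For large $N$, summing block by block gives

$$\pi_is_i=\sum_{t=N-i}^N\frac{\mathfrak m_{N-i}}{\mathfrak m_t}\le\frac{64}\alpha\Big(1+1+\frac12+\frac14+\cdots\Big)=\frac{192}\alpha.$$

By (13), the index $i$ is not recent. So $J\le i\le194/\alpha$, and Prop. B.2(a) gives $\alpha Q\ge c$.

**Case 2: all other memory functions.** We claim that there are windows $[t,t+\ell)$, with $t$ arbitrarily large, that lie inside a block $r\ge1$ and satisfy

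$$\ell\ge64/\alpha,\qquad t+\ell-t_{r-1}\le2\ell.$$

If some block is infinite, take $t=\ell$ large. Otherwise infinitely many $r$ have $\ell_r>64/\alpha$. Infinitely many of these also have $\ell_r\ge\ell_{r-1}$. If not, there would be a fixed $r_0$ and arbitrarily long chains of positive integers $\ell_{r_0}>\ell_{r_0+1}>\dots>\ell_r$, which is impossible. Take these whole blocks as windows.

Fix a window and put $i=\lfloor\sqrt{\ell/(16\alpha)}\rfloor$. Then $2\le i\le\ell/32$ and $i+1\ge1/\alpha$. The window contains at least $\ell/(2i)$ consecutive stretches of $i$ steps, and $\log\mathfrak m$ increases by less than $\log2$ across it. So some stretch $[N-i,N]$ has $\pi_i=\mathfrak m_{N-i}/\mathfrak m_N\ge1-2i/\ell$. Since $s_i\ge i+1$, Eq. (13) gives

$$P_i\le\frac{2i(i+1)}{\ell}\le\frac{4i^2}{\ell}\le\frac1{4\alpha},$$

so $i$ is recent. Finally, $D=N-t_{r-1}$ satisfies $i<D\le2\ell$ and $\pi_D\le\pi_i/2$. Prop. B.2(b) gives $Q\ge c/\alpha$ on half of $I$. ∎

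## C Proof of Theorem 5.2

**Part (a).** The functions $f_\lambda$ with $\lambda\in[\mu,2\mu]$ belong to the class, so Thm. 5.1 gives the lower bound. For the upper bound, take $q=(\eta\mu N)^{-1/4}$ and $T=N+n_0$ in Thm. 4.1. Then $q^2\eta\mu T\ge\sqrt{\eta\mu N}\ge20$ and $\Delta\le2\eta\sigma^2$, and the bound on $x_{T-n_0}=x_N$ is the claim.

**Part (b), upper bound.** Take $\eta=4\log N/(\mu N)$, which is at most $1/(2L)$ for large $N$. Begin with $k=\lceil N/2\rceil$ steps of SGD. With $x^*=0$ we have $\|x-\eta\nabla f(x)\|^2\le(1-\eta\mu)\|x\|^2$. Lemma A.1, applied to $\|x_j\|^2$ with $b=4\eta^2\sigma^2$, gives

$$\big(\mathbb E\|x_k\|^4\big)^{1/2}\le\frac{R^2}{N^2}+\frac{5\eta\sigma^2}\mu\le\frac{6\eta\sigma^2}\mu$$

for large $N$. Now run the schedule of part (a) for the remaining $\lfloor N/2\rfloor$ steps. Its first step has $\rho=1$, so it starts afresh from $x_k$.

For large $N$, the conditions of part (a) hold with $6\eta\sigma^2/\mu$ in place of $R^2$, and its prefactor is at most $2$. The error is therefore at most $C\eta\sigma^2(\log N)^{-1/4}$, as claimed.

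**Part (b), lower bound.** Fix any $\eta>0$ and any schedule, and let $\alpha=2\eta\mu$. If $\alpha N\ge(\log N)/32$ and $N$ is large, Thm. 5.1 gives an error of at least $c\sigma^2(\alpha N)^{3/4}/(\mu N)$. This proves the claim in that case.

For smaller $\alpha$ we use the first term of (12). We show that

$$\max_{z\in I}|a_N(z)|\ge e^{-8\alpha N}.\tag{19}$$

By continuity it suffices to consider memory functions. Suppose $a_N(z)=0$ for some complex $z$. Then (11) gives $Ay=z\operatorname{diag}(w_0,\dots,w_{N-1})y$, where $A$ is the matrix of Prop. B.2 with $j=N-1$. Both matrices are positive definite and $y_0=1$, so $z$ is real and positive. Hence $a_N(z)=\prod_l(1-z/z_l)$ with all $z_l>0$. By (13),

$$\sum_l1/z_l=-a_N'(0)=P_N=N.$$

If $z_l\ge2\alpha$, then $\log|1-z/z_l|\ge-2\alpha/z_l$ on $I$. If $z_l<2\alpha$, we use that the average of $\log|z-z_l|$ over $I$ is at least $\log(\alpha/4)-1$. The average of $\log|1-z/z_l|$ is then at least $-\log8-1\ge-8\alpha/z_l$. Summing over $l$ proves (19).

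Thus, if $\alpha N<(\log N)/32$, Eq. (12) with $x_0=R$ gives an error of at least $\mu R^2/(2\sqrt N)$ for some $\lambda\in[\mu,2\mu]$. For large $N$ this exceeds the claimed bound. ∎
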